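\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Short Proof of the Topological Classification\\
of Linear Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the known classification of real,
finite-dimensional, time-invariant linear controlled systems under
homeomorphisms of the state--control space that match trajectories
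and preserve time. One induction shows that the controllability
indices and the uncontrollable dynamics are both invariant. We also
prove the classification of linear ordinary differential equations up
to conjugacy, which is usually quoted at this point; a finite
difference detects the sizes of the Jordan blocks. Apart from calculus
and linear algebra, including the Jordan and Brunovsk\'y forms, the
only result used is Brouwer's invariance of dimension.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Our subject is the linear controlled system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad t\ge0,
\end{equation}
with state $x(t)\in\R^n$, control $u(t)\in\R^m$ and constant real
matrices $A$, $B$. A \emph{trajectory} of the system $(A,B)$ is a
continuous curve $(x,u):[0,\infty)\to\R^n\times\R^m$ such that $x$ is
$C^1$ and \eqref{sys} holds. We compare two such systems,
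\begin{equation}\label{sys1}
\dot x=A_1x+B_1u
\end{equation}
and
\begin{equation}\label{sys2}
\dot y=A_2y+B_2v,
\end{equation}
with the same $n$ and $m$.

\begin{definition}\label{def}
We call \eqref{sys1} and \eqref{sys2} \emph{topologically equivalent}
when $\R^n\times\R^m$ has a homeomorphism $F$ that sends every
trajectory of \eqref{sys1} to a trajectory of \eqref{sys2}, and whose
inverse sends every trajectory of \eqref{sys2} to a trajectory of
\eqref{sys1}.
\end{definition}

\begin{remark}
This is the notion of \cite[Definition 1.1 and Remark 1.1]{Li}. Time
is not reparametrized. We do not assume that $F(0)=0$, or that the
state component of $F(x,u)$ is independent of $u$.
\end{remark}

Under linear transformations, controllable systems were classified by
Brunovsk\'y \cite{Br} and general ones by Liang \cite{Liang}. The
topological classification for $B=0$ is due to Kuiper \cite{Ku} and
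Ladis \cite{La}; He \cite{He} and Berger and Wynne \cite{BW} later
gave elementary proofs. Willems \cite{Wi} showed that a homeomorphism
of $\R^n$ matching the state curves of two systems preserves their
controllability indices and the topological type of their
uncontrollable parts. Baratchart and Pomet \cite[Sections 3 and
4]{BP} relate his result to transformations of the state--control
space. The theorem proved here, Theorem \ref{main}, is the
classification in the form given by Li \cite[Theorem 5.1]{Li}; see
also Li and Zhang \cite{LZ}.

The proof in \cite{Li} uses separate arguments for the triangular form
of $F$, the dimension of the reachable space, the splitting off of the
uncontrollable part, the rank of $B$, and the indices, which are
treated by a case analysis in canonical coordinates. It then quotes
the theorem of Kuiper and Ladis. We simplify both halves of the proof.

For the control half, all those arguments are replaced by Proposition
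\ref{key}, a coordinate-free induction that uses only controls affine
in $t$. Suppose we know that $F$ respects the cosets of a subspace.
Then we may start a trajectory at distance $1/\eps$ along that
subspace, because the quotient does not see the displacement, and run
it for time $\eps$. In the limit we find that $F$ respects the cosets
of the next subspace in the controllability filtration. The first step
of the induction is the rapid change of control used in \cite[Appendix
A]{Li} and \cite[Proposition 3.6]{BP}. Fast motion along these
subspaces is also a familiar idea from Willems' theory of almost
invariant subspaces \cite{Wi2}.

For the half without control we keep Kuiper's plan, as presented in
\cite{He}: find the span of the eigenvectors of the central Jordan
blocks of size greater than $j$, and study its periodic points. In
\cite[Section 6]{He} this subspace is reached by composing two
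operations, each of which roughly halves the blocks, according to the
binary digits of $j$. The proof in \cite{BW}, which also allows
reparametrization of time, likewise iterates certain invariant sets.
Lemma \ref{diff} instead characterizes the subspace in one step, by
observing orbits at $j$ equally spaced times.

The classification itself is not new; our contribution lies in the
proofs of Proposition \ref{key} and Lemma \ref{diff}. We know the
result of \cite{Wi} through \cite[Theorem 4.3]{BP}, and we have not
been able to compare our argument with the texts of \cite{Wi} and
\cite{LZ}.

Section \ref{prelim} fixes notation and states the classical facts.
Section \ref{top} proves the theorem, given the case without control,
and Section \ref{ode} proves that case.

\section{Some preliminaries}\label{prelim}

\subsection{The feedback canonical form}

For a system $(A,B)$ let
\begin{equation}\label{V}
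V^0=\{0\},\qquad V^{j+1}=AV^j+\im B\quad(j\ge0).
\end{equation}
Thus $V^j=\im(B,AB,\dots,A^{j-1}B)$, and these subspaces increase with
$j$. Write
\[
k=\dim V^n,\qquad r_j=\dim V^{j+1}-\dim V^j,\qquad
R(A,B)=\{r_j\}_{j=0}^{n-1}.
\]
A \emph{feedback transformation} is a substitution $x=Oy$, $u=Ly+Qv$,
where $O$, $L$, $Q$ are matrices and $O$, $Q$ are invertible. It is a
topological equivalence. By \eqref{V} it replaces $V^j$ with
$O^{-1}V^j$, so it changes neither $k$ nor $R(A,B)$. The
classification is stated in terms of the following normal form from
linear algebra.

\begin{theorem}[\cite{Br,Liang}]\label{canon}
A feedback transformation takes any system $(A,B)$ to a
\emph{canonical form}
\begin{equation}\label{cf}
\dot\xi=C\xi+Du,\qquad \dot\eta=M\eta,\qquad
(\xi,\eta)\in\R^k\times\R^{n-k}.
\end{equation}
Here $(C,D)$ is determined by integers $p_1\ge\dots\ge p_m\ge0$ with
sum $k$: it consists of one chain
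\[
\dot\xi_{\ell,1}=\xi_{\ell,2},\quad\dots,\quad
\dot\xi_{\ell,p_\ell-1}=\xi_{\ell,p_\ell},\quad
\dot\xi_{\ell,p_\ell}=u_\ell
\]
for each $\ell$ with $p_\ell>0$.
\end{theorem}

The numbers $P(A,B)=\{p_\ell\}_{\ell=1}^m$ are the controllability
indices. For \eqref{cf}, the space $V^j$ is spanned by the last
$\min(j,p_\ell)$ coordinate vectors of each chain. Hence
\[
V^n=\{\eta=0\},\qquad r_j=\#\{\ell:p_\ell>j\},\qquad
p_\ell=\#\{j:r_j\ge\ell\}.
\]
In particular $R(A,B)$ and $P(A,B)$ determine each other, and either
determines $(C,D)$.

\subsection{Conjugacy of linear ordinary differential equations}

For a real $d\times d$ matrix $M$, let $\R^d=E^-\oplus E^+\oplus E^0$
be the spectral decomposition according to the sign of the real part
of the eigenvalues. Let $n^-,n^+,n^0$ be the dimensions of the
summands, and $M^-,M^+,M^0$ the restrictions of $M$ to them. Objects
attached to a matrix $M_i$ or a system $(A_i,B_i)$ carry the subscript
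$i$.

Two real $d\times d$ matrices $M_1$, $M_2$ are \emph{topologically
conjugate} if a homeomorphism $h$ of $\R^d$ satisfies
\begin{equation}\label{conj}
h(e^{tM_1}\eta)=e^{tM_2}h(\eta)\qquad(t\in\R,\ \eta\in\R^d).
\end{equation}

\begin{proposition}[Kuiper \cite{Ku}, Ladis \cite{La}]\label{KL}
$M_1$ and $M_2$ are topologically conjugate exactly when
$(n_1^-,n_1^+,n_1^0)=(n_2^-,n_2^+,n_2^0)$ and $M_1^0$ is similar to
$M_2^0$.
\end{proposition}

Section \ref{ode} contains a full proof.

\subsection{Invariance of dimension}

\begin{theorem}[Brouwer \cite{Bro}]\label{dim}
If $\R^a$ and $\R^b$ are homeomorphic, then $a=b$.
\end{theorem}

\section{Topological classification}\label{top}

\begin{theorem}\label{main}
Let \eqref{sys1} and \eqref{sys2} have canonical forms \eqref{cf} with
matrices $C_i,D_i,M_i$ $(i=1,2)$. The two systems are topologically
equivalent if and only if the following three conditions hold:
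\begin{enumerate}
\item[\rm1)] $k_1=k_2$;
\item[\rm2)] $R(A_1,B_1)=R(A_2,B_2)$, or equivalently
$P(A_1,B_1)=P(A_2,B_2)$;
\item[\rm3)] $(n_1^-,n_1^+,n_1^0)=(n_2^-,n_2^+,n_2^0)$, and $M_1^0$ is
similar to $M_2^0$.
\end{enumerate}
\end{theorem}

We treat state and control as one variable $z=(x,u)\in\R^{n+m}$. Put
\[
T_i(x,u)=(A_ix+B_iu,\,0),\qquad U=\{0\}\times\R^m.
\]
A continuous curve $\zeta$ is a trajectory of $(A_i,B_i)$ if and only
if
\begin{equation}\label{traj}
\zeta(t)-\zeta(0)-\int_0^tT_i\zeta(s)\,ds\in U\qquad(t\ge0).
\end{equation}
Define
\[
W_i^0=\{0\},\qquad W_i^{j+1}=T_iW_i^j+U\quad(j\ge0).
\]
Comparison with \eqref{V} gives
\begin{equation}\label{WV}
W_i^{j+1}=V_i^j\times\R^m\qquad(j\ge0).
\end{equation}
In particular $W_i^j\subset W_i^{j+1}$.

\begin{proposition}\label{key}
Let $F:\R^{n+m}\to\R^{n+m}$ be a continuous map that sends
trajectories of \eqref{sys1} to trajectories of \eqref{sys2}. Then for
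every $j\ge0$,
\begin{equation}\label{coset}
F(z+w)-F(z)\in W_2^j\qquad(z\in\R^{n+m},\ w\in W_1^j).
\end{equation}
\end{proposition}

\begin{proof}
The case $j=0$ is trivial. Assume \eqref{coset} for $j$, and fix
$z\in\R^{n+m}$ and $w\in W_1^{j+1}$. Write $w=T_1a+b$ with
$a\in W_1^j$ and $b\in U$. For $0<\eps\le1$ let
\[
\gamma_\eps(t)=e^{tT_1}z+\frac1\eps\int_0^te^{sT_1}w\,ds.
\]
These points stay in a fixed ball for $0\le t\le\eps\le1$. Also
$\gamma_\eps(0)=z$, and $\gamma_\eps(\eps)\to z+w$ as $\eps\to0$.
Since
\[
\dot\gamma_\eps=T_1\gamma_\eps+\frac w\eps
=T_1\Big(\gamma_\eps+\frac a\eps\Big)+\frac b\eps,
\]
the curve $\gamma_\eps+a/\eps$ is a trajectory of \eqref{sys1}. Its
image $\zeta=F(\gamma_\eps+a/\eps)$ therefore satisfies \eqref{traj}
with $i=2$.

By the induction hypothesis, $\zeta(t)-F(\gamma_\eps(t))\in W_2^j$ for
all $t$. So replacing $\zeta$ by $F(\gamma_\eps)$ in \eqref{traj}, at
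$t=\eps$, gives
\[
F(\gamma_\eps(\eps))-F(z)-\int_0^\eps T_2F(\gamma_\eps(s))\,ds
\ \in\ U+W_2^j+T_2W_2^j=W_2^{j+1}.
\]
The integral is $O(\eps)$, because $F$ is bounded on the fixed ball.
The subspace $W_2^{j+1}$ is closed, so letting $\eps\to0$ yields
$F(z+w)-F(z)\in W_2^{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
After feedback transformations, both systems are in canonical form.

\emph{Sufficiency.} Conditions 1) and 2) give $(C_1,D_1)=(C_2,D_2)$.
Condition 3) and Proposition \ref{KL} give a homeomorphism $h$
satisfying \eqref{conj}. Then $F(\xi,\eta,u)=(\xi,h(\eta),u)$ is a
topological equivalence.

\emph{Necessity.} Let $F$ be a topological equivalence. Proposition
\ref{key}, applied to $F$ and to $F^{-1}$, shows that
\begin{equation}\label{onto}
F(z+W_1^j)=F(z)+W_2^j\qquad(z\in\R^{n+m},\ j\ge0).
\end{equation}
By Theorem \ref{dim} and \eqref{WV}, $\dim V_1^j=\dim V_2^j$ for all
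$j$. This proves 1) and 2).

Now take $j=n+1$, so that $W_1^j=W_2^j=\{\eta=0\}$. By \eqref{onto},
the $\eta$-components of $F$ and $F^{-1}$ are functions of $\eta$
alone. These functions are continuous and inverse to each other, so
the first is a homeomorphism $h$ of $\R^{n-k_1}$. Applying $F$ to the
trajectory $(0,e^{tM_1}\eta,0)$ gives \eqref{conj} for $t\ge0$.
Replacing $\eta$ by $e^{-tM_1}\eta$ gives it for negative times.
Condition 3) follows from Proposition \ref{KL}.
\end{proof}

\begin{remark}
The theorem remains true if Definition \ref{def} is imposed for all
locally integrable controls. Necessity only used continuous ones. The
equivalence constructed for sufficiency, and its inverse, change the
control by a constant matrix and a continuous function of the state,
so they preserve local integrability.
\end{remark}

The mechanism is easy to see for two controllable systems that $k$ and
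$\rank B$ do not distinguish (compare \cite[Lemma 6.1]{Li}).

\begin{example}
Take $n=4$, $m=2$, and the systems with indices $(2,2)$ and $(3,1)$,
\[
\ddot x_1=u_1,\quad\ddot x_2=u_2
\qquad\text{and}\qquad
\dddot y_1=v_1,\quad\dot y_2=v_2.
\]
Let $F$ be as in Proposition \ref{key}. The case $j=2$ says that the
components $y_1$ and $\dot y_1$ of $F$ depend only on the position
$(x_1,x_2)$. With a large velocity, the first system runs along any
segment of positions in an arbitrarily short time. Meanwhile
$\dot y_1$ stays bounded, so $y_1$ has the same value at both ends.
Thus the component $y_1$ of $F$ is constant, and $F$ is not a
homeomorphism.
\end{example}

\section{Proof of Proposition \ref{KL}}\label{ode}

On $E^0$ write $M^0=S+N$, where $S$ is semisimple, $N$ is nilpotent
and $SN=NS$. The eigenvalues of $S$ lie on the imaginary axis, so
$e^{tS}$ is bounded for $t\in\R$. Hence
\begin{equation}\label{comp}
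c^{-1}|e^{tN}\eta|\le|e^{tM}\eta|\le c\,|e^{tN}\eta|
\qquad(t\in\R,\ \eta\in E^0)
\end{equation}
for some $c\ge1$. Since $e^{tN}\eta$ is a polynomial in $t$, we obtain
\begin{equation}\label{dyn}
E^{\mp}=\Big\{\eta\in\R^d:\lim_{t\to\pm\infty}e^{tM}\eta=0\Big\},
\qquad
\ker N=\Big\{\eta\in\R^d:\sup_{t\in\R}|e^{tM}\eta|<\infty\Big\}.
\end{equation}
Put
\[
K^j=\ker N\cap\im N^j\subset E^0\qquad(j\ge0).
\]
In a complex Jordan basis for $M^0$, the complexification of $K^j$ is
spanned by the eigenvectors of the blocks of size greater than $j$.
These subspaces, too, have a dynamical description.

\begin{lemma}\label{diff}
Let $j\ge1$ and $\eta\in\ker N$. Then $\eta\in K^j$ if and only if
there is a sequence $(\eta_\nu)_{\nu\ge1}$ in $\R^d$ such that, as
$\nu\to\infty$,
\begin{equation}\label{seq}
\eta_\nu\to\eta\qquad\text{and}\qquad
e^{\ell\nu M}\eta_\nu\to0\quad\text{for }\ell=1,\dots,j.
\end{equation}
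\end{lemma}

\begin{proof}
The spectral projection onto $E^0$ preserves \eqref{seq}, so we need
only consider sequences in $E^0$. For these, \eqref{comp} allows us to
replace $M$ by $N$ in \eqref{seq}.

If \eqref{seq} holds, then
\[
(I-e^{\nu N})^j\eta_\nu
=\eta_\nu+\sum_{\ell=1}^j(-1)^\ell\binom j\ell e^{\ell\nu N}\eta_\nu
\longrightarrow\eta.
\]
The left side lies in $\im N^j$, because $I-e^{\nu N}$ is $N$ times a
polynomial in $N$. Hence $\eta\in\im N^j$.

Conversely, let $\eta=N^j\theta$, so that $N^{j+1}\theta=0$. Put
$\varphi(s)=\prod_{\ell=1}^j(1-s/\ell)$ and
\[
y_\nu(t)=\sum_{a=0}^j\nu^{-a}\varphi^{(a)}(t/\nu)\,N^{j-a}\theta.
\]
Since $\varphi^{(j+1)}=0$ and $N^{j+1}\theta=0$, we have
$\dot y_\nu=Ny_\nu$. Moreover $y_\nu(\ell\nu)\to\varphi(\ell)\eta$,
which is $\eta$ for $\ell=0$ and $0$ for $\ell=1,\dots,j$. So
$\eta_\nu=y_\nu(0)$ satisfies \eqref{seq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{KL}]
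\emph{Sufficiency.} We recall the textbook Lyapunov argument
\cite{Ar}. It is enough to show that every $M$ is topologically
conjugate to $\diag(-I_{n^-},I_{n^+},M^0)$. The summands can be treated
separately, and reversing time reduces $M^+$ to the case of $M^-$.

On $E^-$ the quadratic form $q(\eta)=\int_0^\infty|e^{sM}\eta|^2ds$ is
positive definite, and $\frac d{dt}q(e^{tM}\eta)=-|e^{tM}\eta|^2$. So
there are constants $0<\alpha\le\beta$ with
\[
-\beta\le\frac d{dt}\log q(e^{tM}\eta)\le-\alpha
\qquad(t\in\R,\ \eta\in E^-\setminus\{0\}).
\]
It follows that $(t,\sigma)\mapsto e^{tM}\sigma$ is a continuous
proper bijection, hence a homeomorphism, from $\R\times\{q=1\}$ onto
$E^-\setminus\{0\}$, and that its value tends to $0$ exactly when
$t\to+\infty$. The same is true of $(t,\sigma)\mapsto e^{-t}\sigma$.
Thus $h(e^{tM}\sigma)=e^{-t}\sigma$, $h(0)=0$, defines a homeomorphism
conjugating $M^-$ to $-I$.

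\medskip
\emph{Necessity.} Let $h$ satisfy \eqref{conj}. The point $h(0)$ is
fixed by every $e^{tM_2}$, so we may subtract it from $h$ and assume
$h(0)=0$. Then $h$ and $h^{-1}$ preserve the conditions in \eqref{dyn}
and \eqref{seq}. Therefore
\[
h(E_1^\pm)=E_2^\pm,\qquad h(K_1^j)=K_2^j\quad(j\ge0).
\]
Theorem \ref{dim} gives $n_1^\pm=n_2^\pm$, and so $n_1^0=n_2^0$.

It remains to count periodic points, an idea taken from
\cite[Section 5]{He}. Fix $j\ge0$. For real $\omega$, let
$\mu_i(\omega)$ be the number of complex Jordan blocks of $M_i^0$ with
eigenvalue $\sqrt{-1}\,\omega$ and size greater than $j$. For
$\omega>0$, the points of $K_i^j$ fixed by $e^{(2\pi/\omega)M_i}$ form
a subspace of dimension $\sum_{\ell\in\mathbb Z}\mu_i(\ell\omega)$.
The map $h$ sends the subspace for $i=1$ onto the one for $i=2$. By
Theorem \ref{dim}, the even, finitely supported function
$\delta=\mu_1-\mu_2$ satisfies
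\[
\delta(0)+2\sum_{\ell\ge1}\delta(\ell\omega)=0\qquad(\omega>0).
\]
A large $\omega$ gives $\delta(0)=0$. If $\delta$ were not identically
zero, the largest $\omega$ with $\delta(\omega)\ne0$ would then
violate the identity. Hence $\mu_1=\mu_2$ for every $j$. The real
matrices $M_1^0$ and $M_2^0$ thus have the same complex Jordan form,
and so are similar over $\R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} V.~I. Arnold, \emph{Ordinary Differential Equations},
Universitext, Springer, Berlin, 2006.

\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of
control systems, \emph{J. Dyn. Control Syst.} 15 (2009);
arXiv:math/0607524.

\bibitem{BW} A. Berger and A. Wynne, On the classification of
finite-dimensional linear flows, arXiv:1806.03385 (2018).

\bibitem{Bro} L.~E.~J. Brouwer, Beweis der Invarianz der
Dimensionenzahl, \emph{Math. Ann.} 70 (1911), 161--165.

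\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable
systems, \emph{Kybernetika} 6 (1970), 173--188.

\bibitem{He} T. He, Topological conjugacy of non-hyperbolic linear
flows, arXiv:1703.04413 (2017).

\bibitem{Ku} N.~H. Kuiper, The topology of the solutions of a linear
differential equation on $\R^n$, in \emph{Manifolds--Tokyo 1973},
Univ. Tokyo Press, Tokyo, 1975, 195--203.

\bibitem{La} N.~N. Ladis, Topological equivalence of linear flows,
\emph{Differ. Uravn.} 9 (1973), 1222--1235.

\bibitem{Li} J. Li, Classifications of linear controlled systems,
arXiv:0805.0631 (2008).

\bibitem{LZ} J. Li and Z. Zhang, Topological classification of linear
control systems---an elementary analytic approach, \emph{J. Math.
Anal. Appl.} 402 (2013), 84--102.

\bibitem{Liang} Liang, A classification of linear control systems,
\emph{Linear and Multilinear Algebra} 8 (1980), 261--264.

\bibitem{Wi} J.~C. Willems, Topological classification and structural
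stability of linear systems, \emph{J. Differential Equations} 35
(1980), 306--318.

\bibitem{Wi2} J.~C. Willems, Almost invariant subspaces: an approach
to high gain feedback design, Part I, \emph{IEEE Trans. Automat.
Control} 26 (1981), 235--252.

\end{thebibliography}
\end{document}
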